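# Minimax Rates for the Counterfactual Block in Generative Mediation Analysis with Survival Outcome

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generative methods for individualized mediation analysis begin with a counterfactual block, which imputes the missing potential value from the factual one. Huan, Song and Yuan give conditions under which the completed laws of the two treatment arms approach each other in total variation. We determine how fast this can happen. Assume overlap, a covariate density bounded below, and Hölder smoothness of the densities and propensity score, of order $\alpha$ in $d$ covariates and $\beta$ in the mediator. Put $\kappa=d/\alpha+1/\beta$. If one of $N$ given generators is exact, the minimax error for the least favourable set of candidates is of order
$$\big\{\min(\log N,\;n^{\kappa/(2+\kappa)})/n^2\big\}^{1/(4+\kappa)} .$$
The block can therefore converge polynomially faster than density estimation, but two affine candidates already exclude the parametric rate. The upper bound allows arbitrary stochastic generators and an unknown propensity score. The lower bound holds for all estimators. The same rate holds for a restricted survival time under unknown independent censoring, provided the hazard and at-risk probability are Hölder and the latter is bounded below. The polynomial gain disappears if the approximation error is measured in total variation, whatever constant multiplies it. For sufficiently smooth location shifts in a randomized trial with $\beta\le1$, we find the exact rate, which has an elbow.

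*Key words and phrases:* Causal mediation, counterfactual generator, minimax lower bound, right censoring, total variation.

## 1. Introduction

Causal mediation analysis separates a treatment effect into a part that passes through a mediator and a part that does not. To estimate these parts for individual patients, Huan, Sun and Song (2024) and Huan, Song and Yuan (in press; HSY below) use conditional generative adversarial networks. Their mediator and outcome layers both start with the counterfactual block of Yoon et al. (2018). A generator receives the covariates and the factual value and imputes the missing potential value, while a discriminator tries to tell which value is factual. An inferential block then learns to generate both values without seeing the factual one. Theorem S.1 in the supplement of HSY states that the completed laws of the two arms approach each other in total variation. It builds on Zhou et al. (2023) and gives no rate.

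Two benchmarks suggest what the rate might be. Choosing among $N$ ordinary generators to total variation error $\varepsilon$ takes of order $\varepsilon^{-2}\log N$ observations, with no smoothness assumption (Yatracos, 1985; Devroye and Lugosi, 2001). Estimating a Hölder density takes of order $\varepsilon^{-2-\kappa}$ (Birgé, 1986). A counterfactual generator fits neither description. It specifies how the arms are related and may leave the law in each arm unspecified.

Several recent studies address related questions. Tamano and Imaizumi (2026) show that the counterfactual criterion identifies marginals but not their coupling, and they obtain minimax guarantees for a Wasserstein alternative. Givens et al. (2024) and Dance et al. (2026) exploit the fact that a map between two laws can be simpler than the laws themselves. Balakrishnan (2026) studies the limits of estimating a valid transport map from a known source. We are not aware of a minimax analysis of the distance in Theorem S.1.

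This study provides one, under the smoothness and positivity conditions of Section 3. When $\log N\le\varepsilon^{-\kappa}$, the sample size needed for the least favourable candidates is
$$n\asymp \varepsilon^{-2}\big(\varepsilon^{-\kappa}\log N\big)^{1/2},$$
the geometric mean of the two benchmarks. An unknown propensity score and unknown censoring of the same smoothness do not change it. We also show that no constant-factor analogue of Yatracos's oracle inequality improves on the density estimation exponent. Finally, we solve a location-shift model of the kind used in HSY's simulations.

The arguments borrow from several sources. The exponent for $N=2$ is the testing exponent of Ingster (1987). Gerber et al. (2023) attain the high-confidence two-sample testing rate with a held-out classifier. For a known design and smooth volume-preserving candidates, their test and a union bound would give an upper bound of our order. General generators have completed laws that can be singular or rough, and we handle them by a contraction argument. Our pseudo-observations use the augmented weighting of Robins et al. (1994). The two-scale priors follow Robins et al. (2009) and Kennedy et al. (2024). Moment matching comes from Lepski et al. (1999) and is the basis of lower bounds in tolerant testing (Canonne et al., 2022; Kania et al., 2025). A testing bound alone does not suffice here, because an estimator may return a generator outside the candidate class. Lemma 4 covers such estimators.

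Section 2 formulates the problem, Section 3 lists the conditions, and Section 4 describes the estimator. Section 5 states the results, Section 6 proves them, and Section 7 concludes.

## 2. Problem Formulation

We observe $n\ge3$ independent copies of $(X,T,M)\in[0,1]^d\times\{0,1\}\times[0,1]$ with law $P$. Let $f$ be the density of $X$, let $\pi_t(x)=P(T=t\mid X=x)$, and let $p_t(m\mid x)$ be the density of $M$ given $X=x$ and $T=t$. Under the causal assumptions of HSY, $q_t=fp_t$ is the joint density of $X$ and the potential mediator $M_t$.

**Counterfactual block.** Let $Z$ be independent noise with a known nonatomic law. A generator is a pair $G=(G^{(0)},G^{(1)})$ of measurable real functions of $(z,x,m)$. Its completed laws are
$$Q_0^G=\operatorname{Law}\big(X,M_0,G^{(1)}(Z,X,M_0)\big),\qquad Q_1^G=\operatorname{Law}\big(X,G^{(0)}(Z,X,M_1),M_1\big).$$
The loss is
$$\Delta_P(G)=\|Q_0^G-Q_1^G\|_1, \tag{2.1}$$
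where $\|\cdot\|_1$ is the total variation norm of a signed measure. When densities exist, this is the $L^1$ distance in Theorem S.1 of HSY. We call $G$ *exact* if $\Delta_P(G)=0$. The minimax risk over a set $\mathcal Q$ of laws is
$$\mathcal R_n(\mathcal Q)=\inf_{\widehat G}\sup_{P\in\mathcal Q}\mathbb E\,\Delta_P(\widehat G),$$
where $\widehat G$ may be any generator computed from the data.

**Approximation error.** Define $\nu_t$ in the same way as $Q_t^G$, with Lebesgue measure in place of $q_t$. Put $\nu=\nu_0+\nu_1$ and $w=d\nu_0/d\nu$. These depend on $G$ but not on $P$. For a pair $u=(u_0,u_1)$ of functions on $[0,1]^{d+1}$, extended by zero, let
$$\mathcal A_Gu=w\,u_0(x,m_0)-(1-w)\,u_1(x,m_1).$$
With $q=(q_0,q_1)$, the measure $Q_0^G-Q_1^G$ has $\nu$-density $\mathcal A_Gq$. Set $\Gamma_P(G)=\|\mathcal A_Gq\|_{L^2(\nu)}$. Then
$$\Delta_P\le\sqrt2\,\Gamma_P,\qquad \Gamma_P^2\le\|q\|_\infty\Delta_P,\qquad \Gamma_P^2\le2\|q\|_\infty\,\mathbb D_{JS}(Q_0^G,Q_1^G). \tag{2.2}$$
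Here $\mathbb D_{JS}$ is the sum of the two Kullback–Leibler divergences to the midpoint, as in HSY. The first bound is Cauchy–Schwarz, and the second follows from $|\mathcal A_Gq|\le\|q\|_\infty$. The third follows from $wq_0+(1-w)q_1\le\|q\|_\infty$ and $(1+s)\log(1+s)+(1-s)\log(1-s)\ge s^2$.

## 3. Regularity Conditions

The $C^s$ norm bounds the derivatives up to order $\lceil s\rceil-1$ and the Hölder constant, with exponent $s-\lceil s\rceil+1$, of the highest ones. Fix $\alpha,\beta>0$. Let $\mathcal H(R)$ consist of the functions on $[0,1]^{d+1}$ whose sections have $C^\alpha$ norm at most $R$ in each covariate and $C^\beta$ norm at most $R$ in the last variable. Put $\kappa=d/\alpha+1/\beta$.

Throughout, $0<c_0\le1/4$, and $R$ is fixed and sufficiently large in terms of $d$ and the smoothness orders. Unless stated otherwise, constants $c$ and $C$ depend only on these quantities.

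**Mediator layer.** Let $\mathcal P$ be the set of laws satisfying:

(A.1) $f\ge c_0$ and $\pi_0,\pi_1\ge c_0$.

(A.2) $f,\pi_t,p_t\in\mathcal H(R)$ for $t=0,1$.

For a finite class $\mathcal G$ of generators, let
$$\mathcal P_0(\mathcal G)=\{P\in\mathcal P:\min_{\mathcal G}\Delta_P=0\},\qquad \mathcal P(\mathcal G)=\{P\in\mathcal P:\min_{\mathcal G}\Delta_P\le1/n\}.$$

**Location shifts.** Let $\mathcal P_{\rm shift}$ be the set of $P\in\mathcal P$ satisfying:

(B.1) $\pi_0=\pi_1=1/2$.

(B.2) Extended by zero to $\mathbb R$, each $p_0(\cdot\mid x)$ has $C^\beta$ norm at most $R$. Moreover, $p_1(m\mid x)=p_0(m-\tau(x)\mid x)$ for some $\tau$ with $\|\tau\|_{C^\gamma([0,1]^d)}\le R$.

**Outcome layer.** In this layer, $X$ denotes the covariates together with the mediator, and $d$ is its dimension. The response is a survival time $Y\in(0,1]$, restricted to the horizon 1. We observe $X$, $T$, $\widetilde Y=\min(Y,C^*)$ and $1\{Y\le C^*\}$.

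(C.1) $Y$ and the censoring time $C^*$ are independent given $(X,T)$.

(C.2) $Y$ has conditional hazard $\lambda_t(y\mid x)$ on $(0,1)$. With $r_t(x,y)=P(T=t,\widetilde Y\ge y\mid X=x)$, we have $f,r_t\ge c_0$ and $f,\lambda_t,r_t\in\mathcal H(R)$.

The definitions of Section 2 apply to the uncensored $Y$. The reference measure for the response is then Lebesgue measure plus a unit mass at 1.

**Remark 1.** The candidates need not be continuous, invertible or absolutely continuous. In Theorems 1 and 4, the estimator knows $\alpha,\beta,R,c_0$, but none of the densities, the propensity score or the censoring law.

## 4. Estimation of the Generator

For a *resolution* $\varepsilon\in(0,1]$, cut each coordinate into equal intervals. Their number is the least power of two that is at least $\varepsilon^{-1/\alpha}$ for a covariate, and at least $\varepsilon^{-1/\beta}$ for the response. This gives $k$ boxes, with $\varepsilon^{-\kappa}\le k\le C\varepsilon^{-\kappa}$.

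Let $\Pi$ be the $L^2$ projection onto functions that are, on each box, polynomials of degree less than $\lceil\max(\alpha,\beta)\rceil$ in each variable. For a signed measure $\xi$, put $\Pi\xi=\sum_l(\int\phi_l\,d\xi)\phi_l$, where $(\phi_l)$ is an orthonormal basis of this space. We regard a pair of functions or measures as one object on two copies of the cube, and write $\|\cdot\|$ for the $L^2$ norm.

Split the sample into three folds of nearly equal size.

**Step 1.** Compute pilot estimates $\widetilde\pi_t$ and $\widetilde p_t$ on fold 0, as specified in Lemma 3.

**Step 2.** Turn each remaining record into a pair $\xi=(\xi_0,\xi_1)$ of signed measures,
$$\xi_t=\delta_X(dx)\Big[\widetilde p_t(m\mid X)\,dm+\frac{1\{T=t\}}{\widetilde\pi_t(X)}\big\{\delta_M(dm)-\widetilde p_t(m\mid X)\,dm\big\}\Big]. \tag{4.1}$$
Let $\widehat u^{\,j}$ be the average of $\Pi\xi$ over fold $j=1,2$.

**Step 3.** Choose $\widehat G\in\mathcal G$ to minimize
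$$U_G=\langle\mathcal A_G\widehat u^{\,1},\mathcal A_G\widehat u^{\,2}\rangle_{L^2(\nu)}. \tag{4.2}$$

In (4.2), $\mathcal A_G\widehat u^{\,1}$ acts as a discriminator that is fitted on one fold and scored on another.

## 5. Theoretical Results

**Mediator layer.** For $N\ge2$, define
$$\varepsilon_{n,N}=\Big\{\frac{\min(\log N,\;n^{\kappa/(2+\kappa)})}{n^2}\Big\}^{1/(4+\kappa)}.$$

**Theorem 1.** *Assume (A.1) and (A.2).*

*(i) For every class $\mathcal G$ of at most $N$ generators, there is an estimator such that, for all $P\in\mathcal P$,*
$$\mathbb E\,\Delta_P(\widehat G)\le C\Big\{\min_{G\in\mathcal G}\Gamma_P(G)+\varepsilon_{n,N}\Big\}.$$
*In particular, $\mathcal R_n(\mathcal P(\mathcal G))\le C\varepsilon_{n,N}$.*

*(ii) For every $n$ and $N$, there is a class $\mathcal G$ of at most $N$ generators with $\mathcal R_n(\mathcal P_0(\mathcal G))\ge c\,\varepsilon_{n,N}$. The bound holds even if $X$ is known to be uniform and $T$ to be an independent fair coin.*

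Let $\mathcal G_2$ consist of the identity $G^{(0)}=G^{(1)}=m$ and the reflection $G^{(0)}=G^{(1)}=1-m$. Let $\mathcal G_{\mathcal S}$ consist of all ReLU generators with at most $\mathcal S$ nonzero parameters, each an integer multiple of $n^{-3}$ in $[-n^3,n^3]$.

**Corollary 1.** *(i) We have $\mathcal R_n(\mathcal P_0(\mathcal G_2))\asymp n^{-2/(4+\kappa)}$. If the bound on the Hölder norms is dropped, the minimax risk stays bounded away from zero, even for infinitely differentiable densities with values in $[1/2,3/2]$.*

*(ii) There is a constant $\mathcal S_0$ such that, for $\mathcal S_0\le\mathcal S\le n^{\kappa/(2+\kappa)}$,*
$$c\,(\mathcal S/n^2)^{1/(4+\kappa)}\le\mathcal R_n(\mathcal P(\mathcal G_{\mathcal S}))\le C\,(\mathcal S\log n/n^2)^{1/(4+\kappa)}.$$

The inferential block must estimate $p_0$ and $p_1$. It is therefore subject to the classical rate $n^{-1/(2+\kappa)}$, even when the identity is known to be exact. The two blocks can thus have different optimal exponents.

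By (2.2), Theorem 1(i) also holds with the square root of the Jensen–Shannon divergence as approximation error. The next result shows that total variation cannot take its place.

**Theorem 2.** *For every $A\ge1$ and $\varrho>0$, there is $c>0$, depending also on $A$ and $\varrho$, such that*
$$\inf_{\widehat G}\sup_{P\in\mathcal P}\Big\{\mathbb E\,\Delta_P(\widehat G)-A\min_{G\in\mathcal G_2}\Delta_P(G)\Big\}\ge c\,n^{-1/(2+\kappa)-\varrho}.$$
*An estimator that ignores the candidates has risk at most $Cn^{-1/(2+\kappa)}$ on all of $\mathcal P$.*

For ordinary generators, the corresponding remainder is of order $n^{-1/2}$ with $A=3$.

**Theorem 3.** *Suppose that $\beta\le1$ and $\alpha\le\beta\gamma$. Under (A.1), (A.2), (B.1) and (B.2),*
$$\mathcal R_n(\mathcal P_{\rm shift})\asymp\min\Big\{n^{-\beta/(2+d/\gamma)},\;n^{-2/\{4+\kappa+d/(\beta\gamma)\}}\Big\}.$$

The first rate comes from a regression estimate of the mean effect $\tau$. The second comes from matching the local irregularities of the two densities, and it is the faster one exactly when $\beta(4+d/\alpha)<3+d/\gamma$. For $d=\gamma=1$ and $\alpha=\beta$, the elbow is at $\beta=3/4$.

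**Outcome layer.** Censoring leaves the rate unchanged.

**Theorem 4.** *Both parts of Theorem 1 hold for the outcome layer, with (C.1) and (C.2) in place of (A.1) and (A.2).*

## 6. Proofs of Theoretical Results in Section 5

We repeatedly use the fact that bounds on the norm of $\mathcal H$ are preserved, up to constants, by products, exponentials, integration in the last variable, and division by a function bounded below.

### 6.1 Proof of Theorem 1(i)

**Lemma 1.** *We have $\|\Pi u\|_\infty\le C\|u\|_\infty$, and $\|u-\Pi u\|_\infty\le CR\varepsilon$ for $u\in\mathcal H(R)$. For every generator, $\mathcal A_G$ and its adjoint are contractions in both $L^2$ and $L^\infty$.*

*Proof.* Take products of Legendre polynomials as the basis. Each box carries a bounded number of them, each bounded by $C\sqrt k$, which gives the first claim.

Write $\Pi=\Pi_1\cdots\Pi_{d+1}$, where $\Pi_s$ acts on coordinate $s$. Then $I-\Pi=\sum_s\Pi_1\cdots\Pi_{s-1}(I-\Pi_s)$. Each $\Pi_s$ is bounded on $L^\infty$, and Taylor's theorem gives $\|(I-\Pi_s)u\|_\infty\le CR\varepsilon$.

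By convexity, $(\mathcal A_Gu)^2\le wu_0^2+(1-w)u_1^2$. Integrating against $\nu$ gives the $L^2$ contraction, and hence the one for the adjoint. The $L^\infty$ contraction is immediate. Finally, the components of $\mathcal A_G^*v$ are the averages $\mathbb E\,v(x,m,G^{(1)}(Z,x,m))$ and $-\mathbb E\,v(x,G^{(0)}(Z,x,m),m)$. $\square$

Call a random signed measure $\xi$ *regular* if $|\xi|$ has mass at most $B$ and $\mathbb E|\xi|$ has density at most $B$, for a constant $B$.

**Lemma 2.** *Let $\widehat u$ be the average of $\Pi\xi$ over at least $cn$ independent copies of a regular $\xi$, and put $e=\widehat u-\mathbb E\widehat u$. For fixed $u_1,\dots,u_N$ in the range of $\Pi$, with $N\ge2$, there is a random variable $\Lambda$ with $\mathbb E\Lambda^4\le C$ such that*
$$|\langle e,u_l\rangle|\le\Lambda\Big\{\|u_l\|\sqrt{\frac{\log N}n}+\|u_l\|_\infty\frac{\log N}n\Big\}\quad\text{for all }l. \tag{6.1}$$
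*Moreover,*
$$\mathbb E\|e\|^2\le\frac{Ck}n,\qquad(\mathbb E\|e\|_\infty^4)^{1/4}\le C\Big\{\sqrt{\frac{k\log2k}n}+\frac{k\log2k}n\Big\}. \tag{6.2}$$

*Proof.* We have $|\int u\,d\xi|\le B\|u\|_\infty$ and $\mathbb E(\int u\,d\xi)^2\le B\,\mathbb E\int u^2d|\xi|\le B^2\|u\|^2$. Apply Bernstein's inequality at level $(1+s)\log N$ and take a union bound. The smallest $\Lambda$ satisfying (6.1) then obeys $P\{\Lambda>C(1+s)\}\le2N^{-s}\le2^{1-s}$.

Summing the variances over the basis gives the first bound in (6.2). For the second, apply (6.1) to the basis and use $\|e\|_\infty\le C\sqrt k\max_l|\langle e,\phi_l\rangle|$. $\square$

**Lemma 3.** *The pilots can be chosen so that, given fold 0, the measure (4.1) is regular and its mean density $\widetilde q$ satisfies*
$$\mathbb E\|\widetilde q-q\|_\infty\le C(\log n/n)^{2/(2+\kappa)}\le Cn^{-2/(4+\kappa)}. \tag{6.3}$$

*Proof.* The measure $1\{T=t\}\delta_{(X,M)}$ is regular, with mean density $s_t=f\pi_tp_t\in\mathcal H(C)$. Project its average over fold 0 at resolution $\varepsilon_0=(\log n/n)^{1/(2+\kappa)}$. By Lemmas 1 and 2, the resulting estimate satisfies $\mathbb E\|\widehat s_t-s_t\|_\infty^4\le C\varepsilon_0^4$.

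Put $\bar s_t=\int\widehat s_t\,dm$. Let $\widetilde\pi_t$ be $\bar s_t/\max(\bar s_0+\bar s_1,c_0)$ clipped to $[c_0,1]$. Let $\widetilde p_t$ be $\widehat s_t/\max(\bar s_t,c_0^2)$ clipped to $[0,R]$. Both have uniform error at most $C\|\widehat s-s\|_\infty$, and the clipping makes (4.1) regular. Taking expectations in (4.1) gives
$$\widetilde q_t-q_t=f\,(\pi_t/\widetilde\pi_t-1)(p_t-\widetilde p_t),$$
which proves (6.3). $\square$

**Proposition 1.** *If $|\mathcal G|\le N$ and $\log2\le\log N\le C_1\min(\varepsilon^{-\kappa},n^2\varepsilon^{4+\kappa})$, the minimizer of (4.2) satisfies*
$$\mathbb E\,\Delta_P(\widehat G)\le C\{\min_{\mathcal G}\Gamma_P+\varepsilon\},$$
*where $C$ also depends on $C_1$.*

*Proof.* Condition on fold 0. Put $D=\log N$, $\bar u=\Pi\widetilde q$ and $e_j=\widehat u^{\,j}-\bar u$. Also put $\bar\Gamma_G=\|\mathcal A_G\bar u\|$ and $H_G=\Pi\mathcal A_G^*\mathcal A_G\Pi$. Then
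$$U_G=\bar\Gamma_G^2+\langle e_1,H_G\bar u\rangle+\langle e_2,H_G\widehat u^{\,1}\rangle .$$
By Lemma 1,
$$\|H_G\bar u\|\le\bar\Gamma_G,\quad\|H_G\bar u\|_\infty\le C,\quad\|H_G\widehat u^{\,1}\|\le\bar\Gamma_G+\|e_1\|,\quad\|H_G\widehat u^{\,1}\|_\infty\le C(1+\|e_1\|_\infty).$$

Apply (6.1) to $e_1$, and apply it to $e_2$ conditionally on fold 1. Let $\Lambda$ be the sum of the two resulting variables. Simultaneously for all $G\in\mathcal G$,
$$|U_G-\bar\Gamma_G^2|\le\Lambda\bar\Gamma_G\sqrt{D/n}+\Lambda\|e_1\|\sqrt{D/n}+C\Lambda(1+\|e_1\|_\infty)D/n\le\tfrac12\bar\Gamma_G^2+W,$$
where
$$W=\Lambda^2D/(2n)+\Lambda\|e_1\|\sqrt{D/n}+C\Lambda(1+\|e_1\|_\infty)D/n .$$
Since $\widehat G$ minimizes $U_G$, it follows that $\bar\Gamma_{\widehat G}^2\le3\min_G\bar\Gamma_G^2+4W$.

By (6.2) and Cauchy–Schwarz,
$$\mathbb EW\le C\Big\{\frac Dn+\frac{\sqrt{kD}}n+\frac{kD\log2k}{n^2}\Big\}\le C\{\varepsilon^2+\varepsilon^4\log2k\}\le C\varepsilon^2,$$
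because $D\le Ck$ and $kD\le Cn^2\varepsilon^4$.

Lemma 1 also gives $|\bar\Gamma_G-\Gamma_P(G)|\le\|\Pi\widetilde q-q\|\le C(\varepsilon+\|\widetilde q-q\|_\infty)$. The hypothesis implies $n^{-2/(4+\kappa)}\le C\varepsilon$, so (6.3) and (2.2) finish the proof. $\square$

If $\log N\le n^{\kappa/(2+\kappa)}$, apply Proposition 1 with $\varepsilon=\varepsilon_{n,N}$.

Otherwise $\varepsilon_{n,N}=n^{-1/(2+\kappa)}$. At this resolution, Lemmas 1–3 give $\mathbb E\|\widehat u^{\,1}-q\|_1\le C\varepsilon_{n,N}$. For each $x$, normalize the positive part of $\widehat u^{\,1}_t(x,\cdot)$ to a density $\widehat p_t$, using the uniform density if it vanishes. Then $\|f\widehat p_t-q_t\|_1\le2\|\widehat u^{\,1}_t-q_t\|_1$. Let $\widehat G^{(t)}$ draw from $\widehat p_t(\cdot\mid x)$ and ignore the factual value. Both completed laws are then close to $f\,p_0\otimes p_1$, and
$$\mathbb E\,\Delta_P(\widehat G)\le\sum_t\mathbb E\|f\widehat p_t-q_t\|_1\le Cn^{-1/(2+\kappa)}. \tag{6.4}$$

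Finally, on $\mathcal P(\mathcal G)$, (2.2) gives $\min_{\mathcal G}\Gamma_P\le Cn^{-1/2}\le C\varepsilon_{n,N}$. $\square$

### 6.2 Proof of Theorem 1(ii)

All our lower bounds use one family of priors. Let $X$ be uniform and $T$ an independent fair coin. The ingredients are as follows.

- Disjoint sets $V_1,\dots,V_k\subset[0,1]^{d+1}$ of equal volume, with their indices divided into $D$ groups $J_1,\dots,J_D$ of equal size.
- Functions $\psi_j,\psi_j'$, bounded by 1, with disjoint supports in $V_j$. Each integrates to zero in $m$ for every $x$ and has $L^1$ norm $\eta$.
- Conditional densities $\varphi$ and $\varphi_\omega$, $\omega\in\{0,1\}^D$, all equal to the same constant $b\ge1/2$ on $\bigcup_jV_j$.
- Symmetric laws $\mu_0,\mu_1$ on $[-1,1]$, each with mass at least $1/2$ at zero, and with equal moments up to order $L\ge1$. Write $\bar\mu_t=\int|u|\,d\mu_t$.

Draw $\omega$ uniformly. Given $\omega$, draw independent pairs $(u_j,v_j)$. For $j\in J_i$, their law is $\mu_1\times\mu_0$ if $\omega_i=0$ and $\mu_0\times\mu_1$ if $\omega_i=1$. For $0<a\le1/4$, set
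$$p_0=\varphi+\frac a2\sum_j(u_j+v_j)\psi_j,\qquad p_1=\varphi_\omega+\frac a2\sum_j(u_j\psi_j+v_j\psi_j'). \tag{6.5}$$

**Lemma 4.** *There is $c_*>0$, depending only on $L$, with the following property. Suppose that*
$$\frac kD\Big(\frac{na^2}k\Big)^{L+1}\le c_*,\qquad n\iint\big(\sqrt{\varphi_\omega}-\sqrt{\varphi_{\omega'}}\big)^2\le c_* \tag{6.6}$$
*whenever $\omega$ and $\omega'$ differ in one coordinate. Then the prior average of $\mathbb E\,\Delta_P(\widehat G)$ is at least $ak\eta\bar\mu_1/16$ for every estimator.*

*Proof.* Write $\mathrm{TV}=\frac12\|\cdot\|_1$ and $\mathsf h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Recall that $\mathrm{TV}\le\mathsf h$ and that $\mathsf h^2$ is subadditive over products.

*Step 1: one pair is hidden.* The densities are at least $1/4$ on $V_j$, whose volume is at most $1/k$. Changing $(u_j,v_j)$ alone therefore moves the sample law by $\mathsf h^2\le4na^2/k$. As $D\le k$, the first condition in (6.6) makes the change in TV at most $1/16$ when $c_*$ is small.

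*Step 2: one bit is hidden.* Let $\mathbb M_0$ and $\mathbb M_1$ be the marginal laws of the sample given $\omega_i=0$ and $\omega_i=1$. We show that $\mathrm{TV}(\mathbb M_0,\mathbb M_1)\le1/2$.

By convexity, we may fix the other bits and all pairs outside $J_i$. Switching $\varphi_\omega$ while keeping the prior of the pairs fixed costs at most $\sqrt{c_*}$, because the two base densities agree on every $V_j$. It remains to switch the prior of the pairs in $J_i$.

An observation falls in $V_j$ with a probability that is at most $1/k$ and does not depend on the pairs. Condition on which observations fall in each $V_j$, $j\in J_i$. The resulting blocks are independent, and the observations outside them have the same law under both priors.

Suppose that $V_j$ contains $n_j$ observations $O_l$. Relative to their unperturbed conditional law, their density under prior $t$ is
$$F_t=\mathbb E_t\prod_{l=1}^{n_j}\{1+a(u\chi+v\chi')(O_l)\},\qquad\chi=\frac{\psi_j}{2b},\quad\chi'=\frac{(1-T)\psi_j+T\psi_j'}{2b}.$$
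The functions $\chi$ and $\chi'$ are centred and bounded by 1. The atom of the prior at $(0,0)$ gives $F_t\ge1/4$, so $\mathsf h^2(F_0,F_1)\le\int(F_0-F_1)^2$.

Expand the product over subsets of $\{1,\dots,n_j\}$. Different subsets give orthogonal terms. Those of size at most $L$ cancel in $F_0-F_1$ because the moments match. A subset of size $r$ contributes a term bounded by $2(2a)^r$. Hence
$$\mathsf h^2(F_0,F_1)\le4\sum_{r>L}\binom{n_j}r(4a^2)^r .$$
Since $\mathbb E\binom{n_j}r\le(n/k)^r/r!$, the total squared Hellinger distance is at most
$$\frac{4k}D\sum_{r>L}\frac{(4na^2/k)^r}{r!}\le C_L\,c_* .$$
Taking $c_*$ small proves the claim.

*Step 3: every generator pays.* For a signed measure $g$ on the cube, let $gK$ be its image under $(x,m)\mapsto(x,\widehat G^{(1)}(Z,x,m))$. Taking the $(x,m_1)$-marginal in (2.1) gives
$$\Delta_P(\widehat G)\ge\sum_j\ell_j,\qquad\ell_j=|p_0K-p_1|(V_j).$$
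Define
$$\rho_0=\min\{\eta,|\psi_jK-\psi_j|(V_j)\},\qquad\rho_1=\min\{\eta,|\psi_jK-\psi_j'|(V_j)\}.$$
These are statistics: they depend on $\widehat G$ but not on the parameters. Since $\|\psi_j-\psi_j'\|_1=2\eta$, we have $\rho_0+\rho_1\ge\eta$.

Let $j\in J_i$ and $\omega_i=0$. Let $\theta$ denote all the parameters, and let $\theta'$ be $\theta$ with $u_j$ negated. By (6.5), this negation changes $p_0K-p_1$ by $\pm au_j(\psi_jK-\psi_j)$. Thus $\ell_j(\theta)+\ell_j(\theta')\ge a|u_j|\rho_0$ for every sample. Integrating against the minimum of the two sample laws and using Step 1 gives
$$\mathbb E_\theta\ell_j(\theta)+\mathbb E_{\theta'}\ell_j(\theta')\ge a|u_j|\,(\mathbb E_\theta\rho_0-\eta/16).$$

By Step 1 again, $\mathbb E_\theta\rho_0$ is within $\eta/16$ of its average over $(u_j,v_j)$. That average does not depend on $u_j$. Averaging over the symmetric prior therefore yields
$$2\,\mathbb E(\ell_j\mid\omega_i=0)\ge a\bar\mu_1\Big(\int\rho_0\,d\mathbb M_0-\eta/8\Big).$$
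Negating $v_j$ gives the same bound for $\omega_i=1$, with $\rho_1$ and $\mathbb M_1$.

By Step 2, $\int\rho_0\,d\mathbb M_0+\int\rho_1\,d\mathbb M_1\ge\eta/2$. Hence $\mathbb E\ell_j\ge a\bar\mu_1\eta/16$, and summing over $j$ completes the proof. $\square$

**Reflection construction.** Fix a nonzero $C^\infty$ function $\psi$ with compact support in $(0,1)^{d+1}$, with $|\psi|\le1$ and $\int\psi\,dm=0$. Compress the partition of resolution $\varepsilon$ into $[0,1]^d\times[0,1/2]$.

Let $\psi_j$ be the affine copy of $\psi$ on box $j$, and put $\psi_j'(x,m)=\psi_j(x,1-m)$. Let $V_j$ be the union of box $j$ and its mirror image, and take $\varphi=\varphi_\omega=1$. Then $k\eta=\|\psi\|_1/2$. For $a=c\varepsilon$ with $c$ small, every law (6.5) belongs to $\mathcal P$, because the bumps have disjoint supports and uniformly bounded Hölder norms.

Now take $\varepsilon=\varepsilon_{n,N}$ and
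$$L=1,\qquad\mu_0=\delta_0,\qquad\mu_1=\tfrac12\delta_0+\tfrac14\delta_1+\tfrac14\delta_{-1}. \tag{6.7}$$
Put $D_n=n^2\varepsilon^{4+\kappa}=\min(\log N,n^{\kappa/(2+\kappa)})$, and let $D$ be the largest power of two not exceeding $\max(1,D_n)$. Then $D\le k$, $2^D\le N$ and $D\ge D_n/2$. Since $k$ is also a power of two, we can group the boxes into $D$ congruent larger boxes.

Let $G_\omega$ have both components equal to $1-m$ on the sets $V_j$ whose group has $\omega_i=1$, and equal to $m$ elsewhere. If $\omega_i=0$, then $v_j=0$ throughout the group and the two densities agree there. If $\omega_i=1$, then $u_j=0$ and they are mirror images there. Thus $G_\omega$ is exact.

Finally, $n^2a^4/(kD)\le2c^4$, so (6.6) holds for small $c$. Lemma 4 gives the result for $\mathcal G=\{G_\omega\}$. $\square$

### 6.3 Proof of Corollary 1

(i) For $N=2$, the construction has $D=1$ and $\mathcal G=\mathcal G_2$. Without a bound on the Hölder norms, keep $a=1/4$ and take $k$ large enough for (6.6). Lemma 4 then gives a lower bound that does not depend on $n$.

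(ii) After unused units are deleted, counting the possible positions and values of the parameters gives $\log|\mathcal G_{\mathcal S}|\le C\mathcal S\log n$. This proves the upper bound.

For the lower bound, use the reflection construction with $D\asymp c\,\mathcal S$. Put $y=(x,\min(m,1-m))$. For the large box $\prod_s[l_s,l_s']$ of group $i$, define
$$t_i=\Big(1-\sum_s\big[\{\vartheta(l_s-y_s)+1\}_++\{\vartheta(y_s-l_s')+1\}_+\big]\Big)_+ .$$
The function $|m-\sum_i\omega_it_i|$ is a ReLU network with $O(D)$ nonzero parameters. It agrees with the components of $G_\omega$ outside a set of volume at most $CD/\vartheta$, so its loss is at most $CD/\vartheta$.

Choose $\vartheta$ to be a power of two that is a sufficiently large multiple of $n^2$. The loss is then at most $1/n$. All parameters are integers, and they are bounded by $n^3$ when $\mathcal S_0$, and hence $n$, is large. Thus the laws (6.5) belong to $\mathcal P(\mathcal G_{\mathcal S})$. $\square$

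**Remark 2.** HSY assume that the completed laws have densities with a bounded ratio. The lower bound for two candidates does not depend on violating this. In $\mathcal G_2$, add Gaussian noise to the output and fold the result back into $[0,1]$. Both resulting kernels are symmetric, continuous and positive. Under (6.5), the two completed densities then have the continuous ratio $p_0(m_0\mid x)/p_1(m_1\mid x)\in[1/3,3]$. For small enough noise, the formerly exact candidate has loss at most $1/n$, so the same lower bound holds on $\mathcal P(\mathcal G)$ for this pair.

### 6.4 Proof of Theorem 2

The upper bound is (6.4). For the lower bound, choose $L$ so that $1/\{2+\kappa L/(L+1)\}\le1/(2+\kappa)+\varrho$.

Let $\mathcal L_0,\dots,\mathcal L_L$ be the Lagrange polynomials for the nodes $0,1/L,\dots,1$. For small $s>0$, the signed measure
$$\sigma=\delta_s-\sum_{i=0}^L\mathcal L_i(s)\,\delta_{i/L}$$
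annihilates all polynomials of degree at most $L$. As $s\to0$, we have $\mathcal L_0(s)=1+O(s)$ and $\mathcal L_i(s)=O(s)$ for $i\ge1$. The positive and negative parts of $\sigma$ therefore have the same mass $1+O(s)$. The positive part contains $\delta_s$, and the negative part has mass $O(s)$ away from zero.

Normalize both parts, map $y$ to $\pm\sqrt y$ with a fair sign, and mix each result equally with $\delta_0$. This gives laws $\mu_1$ and $\mu_0$, respectively, that are admissible in Lemma 4. They satisfy $\bar\mu_1\ge c\sqrt s$ and $\bar\mu_0=O(s)$. Fix $s$ so small that $\bar\mu_1\ge32A\bar\mu_0$.

Use the reflection construction with $D=1$, $\varepsilon=n^{-1/\{2+\kappa L/(L+1)\}}$ and $a=c\varepsilon$. Then $k(na^2/k)^{L+1}\le c^{2L+2}$, so (6.6) holds for small $c$.

By (6.5), the identity has loss $a\eta\sum_j|v_j|$ and the reflection has loss $a\eta\sum_j|u_j|$. The prior mean of the smaller loss is thus at most $ak\eta\bar\mu_0$. By Lemma 4, the average excess risk is at least
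$$ak\eta(\bar\mu_1/16-A\bar\mu_0)\ge ak\eta\bar\mu_1/32,$$
which is a positive constant times $\varepsilon$. $\square$

### 6.5 Proof of Theorem 3

*Upper bounds.* For a function $\tau'$, let $G_{\tau'}=(m-\tau'(x),\,m+\tau'(x))$. Both completed laws are carried by the graph $m_1=m_0+\tau'(x)$. In the coordinates $(x,m_0)$, their difference has density
$$f(x)\big\{p_0(m_0\mid x)-p_0(m_0+\tau'(x)-\tau(x)\mid x)\big\}.$$
Wherever this is nonzero, $\nu$ has density at least 1. Hence
$$\Delta_P(G_{\tau'})\le C\int|\tau'-\tau|^\beta f,\qquad\Gamma_P(G_{\tau'})\le C\|\tau'-\tau\|_\infty^\beta. \tag{6.8}$$

The $C^\gamma$ ball has a uniform $h$-net of log-cardinality at most $Ch^{-d/\gamma}$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). By (B.1), $\tau$ is the regression function of the bounded variable $(4T-2)M$. Least squares over $N$ bounded functions has expected squared $L^2(f)$ error at most twice the smallest such error plus $C(1+\log N)/n$ (Györfi et al., 2002, Theorem 7.1). Taking $h=n^{-1/(2+d/\gamma)}$ and applying (6.8) with Jensen's inequality gives the first rate.

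For the second rate, put $\varepsilon=n^{-2/\{4+\kappa+d/(\beta\gamma)\}}$ and $h=\varepsilon^{1/\beta}$. The net has $\log N\le C\varepsilon^{-d/(\beta\gamma)}=Cn^2\varepsilon^{4+\kappa}$. Since $\alpha\le\beta\gamma$, we also have $\log N\le C\varepsilon^{-\kappa}$. Proposition 1 and (6.8) give risk at most $C\varepsilon$.

*Lower bound.* Let $\varphi$ be a smooth density supported in $[1/8,7/8]$, constant on $[1/4,3/4]$, and with a Lipschitz square root. Choose it so that the constant value is at least $1/2$.

For small $h\le1/8$, cut $[0,1]^d$ into $D\asymp h^{-d/\gamma}$ equal cubes with side at least $h^{1/\gamma}$. Fix a smooth function $0\le\zeta\le1$, compactly supported in the open unit cube and equal to 1 on the concentric cube of half the side. Let $\zeta_i$ be its copy on cube $i$, and put
$$\tau_\omega=h\sum_i\omega_i\zeta_i,\qquad\varphi_\omega(m\mid x)=\varphi(m-\tau_\omega(x)).$$
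The $C^\gamma$ norm of $\tau_\omega$ is bounded by a constant. Since $\alpha\le\gamma$, the $\mathcal H$ norm of $\varphi_\omega$ is bounded as well.

Cut each central half-size cube into equal cubes of side $\asymp h^{\beta/\alpha}$. This is possible because $\beta/\alpha\ge1/\gamma$. Let the $V_j$ be the products of these small cubes with $\lfloor1/(8h)\rfloor$ disjoint intervals of length $2h$ in $[3/8,5/8]$. Group them according to the large cube. Let $\psi_j$ be the copy of $\psi$ on the half of $V_j$ with smaller $m$, and put $\psi_j'(x,m)=\psi_j(x,m-h)$. Then $k\asymp h^{-\beta\kappa}$ and $k\eta\asymp1$.

Use (6.7) with $a=ch^\beta$. In group $i$, the perturbation of $p_1$ is that of $p_0$ shifted by $h\omega_i$, which is the value of $\tau_\omega$ there. Every law (6.5) therefore belongs to $\mathcal P_{\rm shift}$.

The two quantities in (6.6) are at most $Cn^2h^{\beta(4+\kappa)+d/\gamma}$ and $Cnh^{2+d/\gamma}$. Both are small if
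$$h=c\min\big\{n^{-2/\{\beta(4+\kappa)+d/\gamma\}},\;n^{-1/(2+d/\gamma)}\big\}.$$
Lemma 4 gives a lower bound of order $h^\beta$, as required. $\square$

### 6.6 Proof of Theorem 4

*Upper bound.* Treat the point 1 as one more interval in the response coordinate. Then (2.2) and Lemmas 1 and 2 hold with different constants. With $S_t(y\mid x)=\exp(-\int_0^y\lambda_t)$, the density $q_t$ equals $f\lambda_tS_t$ on $(0,1)$ and $fS_t(1\mid x)$ at 1. Both pieces have bounded Hölder norms. Only Lemma 3 needs to be replaced.

The functions $f$, $fr_t$ and $fr_t\lambda_t$ are the mean densities of the regular measures
$$\delta_X(dx)\,dy,\qquad1\{T=t,\widetilde Y\ge y\}\,\delta_X(dx)\,dy,\qquad1\{T=t,Y\le C^*,Y<1\}\,\delta_{(X,Y)}.$$
Estimate them on fold 0 as in Lemma 3 and take clipped ratios. This gives $\widetilde\lambda_t\in[0,R]$ and $\widetilde r_t\in[c_0,1]$, whose uniform errors have fourth moments at most $C\varepsilon_0^4$.

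Suppress the argument $X$, and put $\widetilde S_t(y)=\exp(-\int_0^y\widetilde\lambda_t)$. On $(0,1)$, define
$$\mathsf N_t(dy)=\frac{1\{T=t\}}{\widetilde r_t(y)}\Big[1\{Y\le C^*\}\,\delta_{\widetilde Y}(dy)-1\{\widetilde Y\ge y\}\,\widetilde\lambda_t(y)\,dy\Big].$$
Replace (4.1) by
$$\xi_t=\delta_X(dx)\Big[\widetilde\lambda_t\widetilde S_t\{1-\mathsf N_t((0,y))\}\,dy+\widetilde S_t\,\mathsf N_t(dy)+\widetilde S_t(1)\{1-\mathsf N_t((0,1))\}\,\delta_1(dy)\Big].$$
This measure is regular, because $|\mathsf N_t|$ has bounded mass and a bounded mean density given $X$.

Put $e=\lambda_t-\widetilde\lambda_t$. By (C.1),
$$\mathbb E\{\mathsf N_t(dy)\mid X\}=(r_t/\widetilde r_t)\,e\,dy=\{e+O(\|e\|_\infty\|\widetilde r_t-r_t\|_\infty)\}\,dy .$$
Expanding $S_t=\widetilde S_t\exp(-\int_0^ye)$ gives
$$\lambda_tS_t=\widetilde\lambda_t\widetilde S_t\Big(1-\int_0^ye\Big)+\widetilde S_te+O(\|e\|_\infty^2),\qquad S_t(1)=\widetilde S_t(1)\Big(1-\int_0^1e\Big)+O(\|e\|_\infty^2).$$
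Comparing these displays with the mean of $\xi_t$ yields
$$\|\widetilde q_t-q_t\|_\infty\le C\|e\|_\infty\big(\|e\|_\infty+\|\widetilde r_t-r_t\|_\infty\big).$$
Thus (6.3) holds, and the rest of Section 6.1 applies unchanged.

*Lower bound.* Take $C^*=1$. In the reflection construction, let $\varphi=\varphi_\omega$ have density $1/2$ on $(0,1)$ and mass $1/2$ at 1, and let each $G_\omega$ fix the point 1. Then $S_t\ge1/2$, so $\lambda_t=p_t/S_t$ and $r_t=S_t/2$ satisfy (C.2). Lemma 4 applies with $b=1/2$. $\square$

## 7. Discussion

Under the conditions of Section 3, the cost of a counterfactual block depends jointly on the size of the generator class and on the smoothness of the laws it connects. For the ReLU classes of Corollary 1, this determines the best possible rate for the distance in Theorem S.1 of HSY, up to a logarithmic factor.

The results have three limitations. First, our estimator searches the whole class and needs the derivative $w$ for each candidate. We make no claim that gradient-based adversarial training attains its rate. Second, Theorem 1(ii) concerns the least favourable class. Particular classes can be easier, as the first regime of Theorem 3 shows, and we have not solved the shift model with an unknown propensity score. Third, the bounds concern the completed distributions. Mean mediation effects may be estimable at faster rates, and an exact generator need not reproduce any individual's true counterfactual value.

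## References

Balakrishnan, S. (2026). The fundamental limits of valid transport map estimation. arXiv:2606.30574.

Birgé, L. (1986). On estimating a density using Hellinger distance and some other strange facts. *Probability Theory and Related Fields* 71, 271–291.

Canonne, C. L., A. Jain, G. Kamath, and J. Li (2022). The price of tolerance in distribution testing. *Conference on Learning Theory*.

Dance, H., J. Xi, P. Orbanz, and B. Bloem-Reddy (2026). Debiased counterfactual generation via flow matching from observations. arXiv:2605.07665.

Devroye, L. and G. Lugosi (2001). *Combinatorial Methods in Density Estimation*. Springer.

Gerber, P. R., Y. Han, and Y. Polyanskiy (2023). Minimax optimal testing by classification. arXiv:2306.11085.

Givens, J., H. W. J. Reeve, S. Liu, and K. Reluga (2024). Conditional outcome equivalence: A quantile alternative to CATE. arXiv:2410.12454.

Györfi, L., M. Kohler, A. Krzyżak, and H. Walk (2002). *A Distribution-Free Theory of Nonparametric Regression*. Springer.

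Huan, C., X. Song, and H. Yuan (in press). Conditional generative adversarial network for individualized causal mediation analysis with survival outcome, with Supplementary Material. *Statistica Sinica*. doi:10.5705/ss.202024.0188.

Huan, C., R. Sun, and X. Song (2024). Conditional generative adversarial networks for individualized causal mediation analysis. *Journal of Causal Inference*. doi:10.1515/jci-2022-0069.

Ingster, Y. I. (1987). Minimax testing of nonparametric hypotheses on a distribution density in the $L_p$ metrics. *Theory of Probability and Its Applications* 31, 333–337.

Kania, L., T. Manole, L. Wasserman, and S. Balakrishnan (2025). Testing imprecise hypotheses. arXiv:2510.20717.

Kennedy, E. H., S. Balakrishnan, J. M. Robins, and L. Wasserman (2024). Minimax rates for heterogeneous causal effect estimation. *Annals of Statistics* 52, 793–816.

Lepski, O., A. Nemirovski, and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113, 221–253.

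Robins, J. M., A. Rotnitzky, and L. P. Zhao (1994). Estimation of regression coefficients when some regressors are not always observed. *Journal of the American Statistical Association* 89, 846–866.

Robins, J., E. Tchetgen Tchetgen, L. Li, and A. van der Vaart (2009). Semiparametric minimax rates. *Electronic Journal of Statistics* 3, 1305–1321.

Tamano, S. and M. Imaizumi (2026). Extended Wasserstein-GAN approach to causal distribution learning: Density-free estimation and minimax optimality. arXiv:2605.10206.

van der Vaart, A. W. and J. A. Wellner (1996). *Weak Convergence and Empirical Processes*. Springer.

Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics* 13, 768–774.

Yoon, J., J. Jordon, and M. van der Schaar (2018). GANITE: Estimation of individualized treatment effects using generative adversarial nets. *International Conference on Learning Representations*.

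Zhou, X., Y. Jiao, J. Liu, and J. Huang (2023). A deep generative approach to conditional sampling. *Journal of the American Statistical Association* 118, 1837–1848.
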